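# A Short Proof of Geometric Convergence for Distributed Weight-Balancing of Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted digraph is balanced when every node receives as much weight as it sends. Charalambous and Hadjicostis showed that a local linear iteration $w[k+1]=Pw[k]$, with step sizes in $(0,1)$, balances any disjoint union of strongly connected digraphs. Its asymptotic (worst-case) rate is $-\ln\delta(P)$, where $\delta(P)$ is the largest modulus of an eigenvalue of $P$ other than $1$. We give a short proof of this theorem, including positivity of the limiting weights, from the fact that the imbalances of the nodes add up to zero. The proof uses neither primitivity nor the Perron–Frobenius theorem, and it needs no convergence theorem for Markov chains. We also consider the companion algorithm for bistochastic matrix formation. A three-node example shows that the version printed in the preprint can fail to converge. With a cap on its step size, it converges geometrically on the same class of digraphs, provided the initial weights are positive and the initial out-weights are at most one.

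## I. Introduction

Agents that communicate over one-way links often need to agree on the average of their initial values. Linear protocols do this when the link weights are balanced (in continuous time [2]) or bistochastic (in discrete time). No agent sees the whole network, so such weights have to be computed from local information.

Finite-time methods for this task were given in [3]. Charalambous and Hadjicostis [1] proposed an asymptotic method in which each node repeatedly moves its out-weight toward its in-weight. Their main theorem [1, Proposition 1] states that the weights converge to balanced ones and identifies the geometric rate (see also [4]). Makhdoumi and Ozdaglar [5] later used the iteration for distributed optimization. The proofs in [1] and [5] conjugate the update matrix to a stochastic matrix, show that it is primitive, and then rely on Perron–Frobenius theory. That theory can be replaced by one of the elementary Markov chain arguments surveyed in [6], but these still start from a positive power of the matrix.

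In this paper we prove the theorem in full without those stages. The idea is that an eigenvector whose eigenvalue is neither $1$ nor inside the unit disc would, after taking absolute values, give weights under which no node has a deficit and some node has a surplus. This is impossible, because each edge contributes equally to the total in-weight and the total out-weight. The only results we quote are the rank–nullity theorem and the spectral radius formula, which hold for all matrices. The individual devices are classical and are credited in Section VI. Our contribution is the direct route through them.

The bistochastic formation algorithm of [1] is a separate matter, because its convergence claims [1, Propositions 2 and 3] fail as printed. We give a counterexample, cap the step size, and prove geometric convergence of the capped algorithm. A geometric rate for a different bistochastic algorithm was obtained in [7].

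Sections II and III fix the notation and the problem. Section IV proves the main theorem, and Section V treats bistochastic matrices. Section VI compares the proof with earlier ones, and Section VII concludes.

## II. Notation and Preliminaries

Inequalities, absolute values $|y|$ and positive parts $y_+$ of vectors are taken entrywise. We write $\sigma(M)$ and $\rho(M)$ for the spectrum and spectral radius of a square matrix $M$. For every complex square matrix and every matrix norm [8, Corollary 5.6.14],

$$\lim_{k\to\infty}\|M^k\|^{1/k}=\rho(M). \tag{1}$$

Throughout, $\mathcal G(\mathcal V,\mathcal E)$ is a digraph on $v_1,\dots,v_n$ without self-loops. It is a disjoint union of one or more strongly connected digraphs, called its *components*. Isolated nodes carry no edge weights and are discarded. Node $v_j$ has in-neighbor set $\mathcal N_j^-$ and out-degree $\mathcal D_j^+\ge1$.

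A vector $y\in\mathbb C^n$ assigns the weight $y_j$ to every edge leaving $v_j$. The in-weight, out-weight and imbalance of $v_j$ are then

$$S_j^-(y)=\sum_{v_i\in\mathcal N_j^-}y_i,\qquad S_j^+(y)=\mathcal D_j^+y_j,\qquad x_j(y)=S_j^-(y)-S_j^+(y).$$

**Definition 1.** A vector $y$ is *balanced* if $x_j(y)=0$ for all $j$. A nonnegative matrix is *bistochastic* if all its row sums and column sums equal $1$.

We use two facts about the digraph.

- **(F1)** *For every $y$, the imbalances in each component add up to zero.* Indeed, each edge weight is counted once with each sign.
- **(F2)** *A balanced vector $y\ge0$ that vanishes at a node vanishes on that node's component.* Indeed, $y_j=0$ gives $S_j^-(y)=0$, so $y$ vanishes at the in-neighbors of $v_j$, then at theirs, and so on.

## III. Problem Formulation

Each node observes its in-weight and sets the weights of its outgoing edges. We consider two goals.

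1. The edge weights converge to positive, balanced weights.
2. The edge weights converge to positive weights that, together with nonnegative self-weights, form a bistochastic matrix.

If $w[k+1]=Pw[k]$ and $P^k\to\Pi$, the error at time $k$ is $(P^k-\Pi)w[0]$. As usual for linear iterations (see [9]), the *asymptotic rate of convergence* is

$$R_\infty(P)=-\ln\lim_{k\to\infty}\|P^k-\Pi\|^{1/k},$$

with $-\ln 0=\infty$.

## IV. Distributed Algorithm for Weight-Balancing

### A. Description and analysis of the algorithm

> **Algorithm 1** (from [1]). Each node $v_j$ picks $\beta_j\in(0,1)$ and starts from $w_j[0]=1$. For $k=0,1,2,\dots$, it gives all its outgoing edges the weight
> $$w_j[k+1]=(1-\beta_j)\,w_j[k]+\beta_j\,\frac{S_j^-(w[k])}{\mathcal D_j^+}. \tag{2}$$

Write (2) as $w[k+1]=Pw[k]$. The matrix $P$ is nonnegative, and with $c_j=\mathcal D_j^+/\beta_j$ it satisfies

$$c_j\,(Py-y)_j=x_j(y). \tag{3}$$

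In particular, the fixed vectors of $P$ are exactly the balanced vectors.

**Proposition 1.** *Let $\mathcal G$ be a disjoint union of strongly connected digraphs, and let $\beta_j\in(0,1)$ for all $j$. From any $w[0]>0$, and in particular from unit weights, iteration (2) converges to a balanced vector $w^*>0$. The convergence is geometric, with asymptotic rate*

$$R_\infty(P)=-\ln\delta(P)>0,\qquad \delta(P)=\max\{|\lambda|:\lambda\in\sigma(P),\ \lambda\ne1\}.$$

*Proof.* **Step 1: the powers of $P$ are bounded.** By (3) and (F1), $P$ preserves the sum of $c_jy_j$ over each component. Hence $c^TP^k=c^T$. Since $P^k\ge0$, we get $0\le(P^k)_{ji}\le c_i/c_j$.

**Step 2: $\delta(P)<1$.** Suppose that $Py=\lambda y$ with $\lambda\ne1$ and $|\lambda|\ge1$. Define $\mu_j$ by $\lambda=(1-\beta_j)+\beta_j\mu_j$. Then $\lambda$ lies strictly between the distinct points $1$ and $\mu_j$. Hence $|\mu_j|>1$, since otherwise $\lambda$ would be in the open unit disc. Row $j$ of $Py=\lambda y$ reads $S_j^-(y)=\mu_j\mathcal D_j^+y_j$, so the triangle inequality gives

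$$x_j(|y|)\ \ge\ (|\mu_j|-1)\,\mathcal D_j^+\,|y_j|\ \ge\ 0. \tag{4}$$

The left-hand sides add up to zero by (F1). Thus $y=0$, and $\lambda$ is not an eigenvalue.

**Step 3: the limit and the rate.** Let $K$ and $X$ be the kernel and the image of $P-I$ in $\mathbb C^n$. If $y=Pz-z$ lies in $K$, then $P^kz=z+ky$, so $y=0$ by Step 1. By rank–nullity, $\mathbb C^n=K\oplus X$, and both summands are $P$-invariant. The eigenvalues of $P$ on $X$ are exactly its eigenvalues $\lambda\ne1$, because an eigenvector for such a $\lambda$ satisfies $y=(P-I)y/(\lambda-1)\in X$. Let $\Pi$ be the projection onto $K$ along $X$. Then $P^k-\Pi=(P-\Pi)^k$ for $k\ge1$, and $\rho(P-\Pi)=\delta(P)$. By (1) and Step 2,

$$\lim_{k\to\infty}\|P^k-\Pi\|^{1/k}=\delta(P)<1. \tag{5}$$

So $w[k]$ converges to the balanced vector $w^*=\Pi w[0]$, and the rate is as stated.

**Step 4: positivity.** We have $w^*\ge0$ because $P\ge0$. If $w^*$ vanished at a node, it would vanish on a whole component by (F2). But the sum of $c_jw_j[k]$ over that component is a positive constant by Step 1. ∎

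**Remark 1.** By (5), every trajectory satisfies $\limsup_k\|w[k]-w^*\|^{1/k}\le\delta(P)$. When $\delta(P)>0$, the initial vectors for which this inequality is strict form a subspace, and (5) shows that the subspace is proper. The rate is therefore attained from almost every initial vector. A particular start can do better: on a directed cycle, unit weights are already balanced. For this reason the equality of rates in [1, Proposition 1] must be read as in Section III.

**Remark 2.** The proof in [1] notes that some step sizes may equal $1$. Our argument covers this too. Let $\beta_j\in(0,1]$, with $\beta_j<1$ for at least one node of each component. Only Step 2 changes. Now $|\mu_j|\ge1$, with strict inequality where $\beta_j<1$. By (4) and (F1), $|y|$ is balanced and vanishes at those nodes. Hence $y=0$ by (F2).

### B. Illustrative Example

The four-node digraph used in [1] has edges $v_1\to v_2$, $v_2\to v_3$, $v_3\to v_1$, $v_3\to v_4$ and $v_4\to v_1$. Its balanced vectors are the multiples of $(2,2,1,1)^T$, which has total edge weight $7$. For equal step sizes, Step 1 shows that the total edge weight stays at its initial value $5$. Thus $w^*=\frac57(2,2,1,1)^T$, which explains the values $1.4286$ and $0.7143$ reported in [1].

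For two disjoint copies of this digraph, $P$ is not primitive and $1$ is a double eigenvalue. The proof applies unchanged.

## V. Distributed Algorithm for Bistochastic Matrix Formation

### A. Description and analysis of the algorithm

Nothing in this section is needed for Proposition 1. We abbreviate $S_j^\pm(w[k])$ to $S_j^\pm[k]$.

The second algorithm of [1] gives $v_j$ the self-weight $1-S_j^+[k]$. It fixes $\alpha_j\in(0,1)$ and runs (2) with the step size

$$\beta_j[k]=\begin{cases}\alpha_j\dfrac{1-S_j^+[k]}{S_j^-[k]-S_j^+[k]}&\text{if }S_j^-[k]>S_j^+[k],\\[2mm] \alpha_j&\text{otherwise.}\end{cases} \tag{6}$$

The initial weights are

$$w_j[0]=\frac1{m(1+\mathcal D_j^+)}, \tag{7}$$

with $m=1$ in [1, Proposition 2] and $m\ge n$ in [1, Proposition 3].

Under (6), an arbitrarily small surplus can cause a large jump, and Section V-B shows that this can prevent convergence. We therefore replace $\beta_j[k]$ by $\min\{\alpha_j,\beta_j[k]\}$, which gives the following rule.

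> **Algorithm 2 (capped).** Each node $v_j$ picks $\alpha_j\in(0,1)$ and updates
> $$w_j[k+1]=(1-\alpha_j)\,w_j[k]+\alpha_j\,\frac{\min\{1,S_j^-[k]\}}{\mathcal D_j^+}. \tag{8}$$
> Column $j$ of the weight matrix $W[k]$ has $w_j[k]$ in the rows of the out-neighbors of $v_j$, the self-weight $1-S_j^+[k]$ on the diagonal, and zeros elsewhere.

Below, $P$ and $\Pi$ are the matrices of Section IV with $\beta_j=\alpha_j$.

**Proposition 2.** *Let $\mathcal G$ be a disjoint union of strongly connected digraphs, and let $\alpha_j\in(0,1)$ and $0<w_j[0]\le1/\mathcal D_j^+$ for all $j$. Under (8), the matrices $W[k]$ are column stochastic and converge geometrically to a bistochastic matrix that is positive on every edge.*

*If, in addition, the $\alpha_j$ are all equal and $w[0]$ is given by (7) with $m\ge n$, then $w[k]=P^kw[0]$, so the rate $R_\infty(P)=-\ln\delta(P)$ of Proposition 1 applies.*

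*Proof.* Components evolve independently, so for the first claim we may assume that there is only one. Rule (8) preserves the bounds $0<w_j\le1/\mathcal D_j^+$, so $W[k]$ is column stochastic.

By Proposition 1 there is a balanced vector $u>0$. Scale it so that its largest out-weight is $1$, attained at a node $v_h$. The map in (8) is order-preserving and fixes $tu$ for $0<t\le1$. Choosing such a $t$ with $w[0]\ge tu$, we get $w[k]\ge tu$ for all $k$.

Next let $y[k]=(w[k]-u)_+$. We have $w[k+1]-u\le P(w[k]-u)\le Py[k]$, and $y_h[k]=0$ for all $k$. Hence

$$0\le y[k+1]\le Qy[k],$$

where $Q$ is $P$ with row $h$ set to zero. Suppose that $Qz=\lambda z$ with $|\lambda|\ge1$. Then $z_h=0$ and $P|z|\ge Q|z|\ge|z|$. By (3) and (F1), $|z|$ is balanced, so $z=0$ by (F2). Thus $\rho(Q)<1$. Fix $\theta$ with $\max\{\rho(Q),\delta(P)\}<\theta<1$. By (1) and (5), both $y[k]$ and $P^k-\Pi$ are $O(\theta^k)$.

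The weight removed by the cap is $e[k]=Pw[k]-w[k+1]$, with entries $\alpha_j(S_j^-[k]-1)_+/\mathcal D_j^+$. Since $S_j^-(u)\le1$, we have $S_j^-[k]-1\le S_j^-(y[k])$, and so $e[k]=O(\theta^k)$. Define the balanced vector $w^*=\Pi\big(w[0]-\sum_{r\ge0}e[r]\big)$. Then

$$w[k]-w^*=(P^k-\Pi)w[0]-\sum_{r=0}^{k-1}(P^{k-1-r}-\Pi)e[r]+\Pi\sum_{r\ge k}e[r]=O(k\theta^k).$$

The limit satisfies $w^*\ge tu>0$, and row $j$ of the limiting matrix sums to $1+x_j(w^*)=1$.

For the second claim, equal step sizes make $P$ preserve the total edge weight $\sum_jS_j^+=\sum_jS_j^-$. By (7), this total is initially less than $n/m\le1$. By induction no in-weight ever exceeds $1$, so (8) coincides with (2). ∎

### B. Illustrative Example

We show that the uncapped rule (6) can fail. Take the bidirectional path $v_1\leftrightarrow v_2\leftrightarrow v_3$ with all $\alpha_j=2/3$, and use (7) with $m=1$ or $m=3$. By symmetry, $w_1=w_3$ at all times. Let $a=2w_1$ and $b=2w_2$ be the in-weight and out-weight of $v_2$. Initially $(a,b)=\big(\frac1m,\frac2{3m}\big)$, and one step gives

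$$(a,b)\mapsto\begin{cases}\left(\dfrac{a+2b}3,\ \dfrac{b+2}3\right)&\text{if }a>b,\\[3mm] \left(\dfrac{a+4}3,\ \dfrac{b+2a}3\right)&\text{if }a<b.\end{cases}$$

Written over odd denominators, $a$ always has an odd numerator and $b$ an even one. So $a=b$ never occurs. Both branches also preserve $b<1$.

Each step of the first branch lowers $(a-b)/(1-b)$ by exactly $2$, so this branch cannot continue forever. The second branch therefore occurs infinitely often. Each time it does, $a<b<1$, and $a$ increases by $\frac23(2-a)>\frac23$. The weights do not converge. This refutes [1, Propositions 2 and 3] for the step size (6) printed in the preprint.

## VI. Comparisons

### A. Earlier proofs

The proofs in [1] and in [5, Lemma 1] (the case $\beta_j=1/2$) have three stages: a similarity giving $\rho(P)=1$, primitivity of $P$, and an appeal to the Perron–Frobenius theory of primitive matrices. The quoted theory supplies the spectral gap, the simplicity of the eigenvalue $1$, the positive eigenvector and the convergence of $P^k$. It therefore contains nearly all of the theorem.

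The simplest self-contained alternative known to us uses Markov's contraction argument [6, Section 3] or Doeblin's variant of it. One restricts to a component, changes coordinates to obtain a stochastic matrix, and proves that some power of it is positive. One then shows that this power is a contraction in a suitable seminorm and deduces convergence. The contraction constant only bounds the rate, so an argument like Step 3 is still needed to identify $\delta(P)$.

In our proof, the single inequality (4) replaces both the positive power and the contraction estimate. Convergence and the exact rate then come from the same step. We never show that the eigenvalue $1$ is simple, and we do not construct a balanced vector in advance. Strong connectivity is used only once, in Step 4.

### B. Origin of the ingredients

- The conserved quantity in Step 1 appears in [1, Remark 1].
- Step 2 is the column form of Geršgorin's disc argument [8, Section 6.1], written in terms of imbalances. Geršgorin discs are applied to digraph Laplacians in [2], and their use for stochastic matrices with positive diagonal is standard.
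- The equality arguments in Remark 2 and in the proof that $\rho(Q)<1$ follow Taussky's treatment of irreducible diagonally dominant matrices [10].
- Step 3 is the usual splitting for a matrix with bounded powers, familiar from the mean ergodic theorem and the theory of semiconvergent matrices [9].

## VII. Conclusions and Future Directions

On disjoint unions of strongly connected digraphs, the weight-balancing theorem of [1] follows from (F1), (F2) and general linear algebra, with its exact asymptotic rate and with positive limiting weights. The same two facts give geometric convergence of the bistochastic algorithm once its step size is capped. Without the cap, that algorithm need not converge.

For the capped algorithm, we identified the exact rate only for equal parameters $\alpha_j$ and the small initial weights (7) with $m\ge n$. Determining the rate when the cap stays active is left for future work.

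## References

[1] T. Charalambous and C. N. Hadjicostis, "Distributed formation of balanced and bistochastic weighted diagraphs in multi-agent systems," arXiv:1210.4383, 2012. All statement numbers refer to this preprint.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automatic Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

[3] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," arXiv:0911.0232, 2009.

[4] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, pp. 190–201, 2014.

[5] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," arXiv:1603.03461, 2016.

[6] S. Biswas, "Various proofs of the fundamental theorem of Markov chains," arXiv:2204.00784, 2022.

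[7] A. D. Domínguez-García and C. N. Hadjicostis, "Convergence rate of a distributed algorithm for matrix scaling to doubly stochastic form," in *Proc. IEEE Conference on Decision and Control*, 2014, pp. 3240–3245.

[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1985.

[9] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[10] O. Taussky, "A recurring theorem on determinants," *American Mathematical Monthly*, vol. 56, pp. 672–676, 1949.
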